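# Exact rates and a convexity threshold for inexact Newton-Landweber iteration with piecewise constant periodic solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-smooth uniformly convex penalties are used in iterative regularization in order to reconstruct jumps. We determine how accurately the inexact Newton-Landweber iteration, stopped by the discrepancy principle, does so. The solution is piecewise constant on the torus with smooth interfaces, and the data space is a Hilbert space. The operator satisfies the usual tangential cone and range conditions, and its derivative smooths either exponentially or by exactly $a>1/2$ orders. No source condition is assumed. For the $L^2$ plus total variation penalty we prove matching upper and lower bounds on the $L^2$ error. It has order $\delta^{1/(2a+1)}$ for $a<3/2$, just as without the total variation term, order $\delta^{2/(2a+5)}$ for $a>3/2$, and logarithmic order under exponential smoothing. The cause of this deterioration is uniform convexity. Under a mild finiteness condition, no even, translation invariant, $p$-convex penalty with $p<4$ gives a Hölder rate with an exponent independent of $a$. The threshold is sharp: for each $p\ge4$ we construct such a penalty giving $O(\delta^{1/4})$ for every $a$, with an arbitrarily small loss in the exponent when $p=4$.

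**Key words.** Nonlinear inverse problems, inexact Newton-Landweber iteration, total variation, uniformly convex functions, exact convergence rates

**AMS subject classifications.** 65J15, 65J20, 47J06

## 1. Introduction

We are concerned with ill-posed equations
$$F(x)=y \tag{1.1}$$
whose solution $x^\dagger$ is a piecewise constant function, and for which only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. The inexact Newton methods of Hanke [7] and Rieder [17] regularize (1.1) in Hilbert spaces, and several of them are order optimal [11], but they blur the jumps of $x^\dagger$.

To overcome this, Jin [12], building on [2, 15], combined the outer Newton iteration with the inner scheme
$$
\begin{aligned}
\xi_{n,k+1}&=\xi_{n,k}+\mu_{n,k}F'(x_n)^*\big(y^\delta-F(x_n)-F'(x_n)(x_{n,k}-x_n)\big),\\
x_{n,k+1}&=\arg\min_x\{\Theta(x)-\langle\xi_{n,k+1},x\rangle\},
\end{aligned}\tag{1.2}
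$$
where $\Theta$ is a $p$-convex penalty. The principal choices are
$$\Theta(x)=\frac1{2\beta}\|x\|_{L^2}^2+\nu\|x\|_{L^1},\qquad \nu\ge0,\tag{1.3}$$
and
$$\Theta(x)=\frac1{2\beta}\|x\|_{L^2}^2+|x|_{TV},\tag{1.4}$$
in which the quadratic term supplies the uniform convexity. It is proved in [12] that the output $x^\delta$ converges to $x^\dagger$. The experiments there indicate that (1.4) captures jumps well, and better for larger $\beta$. The convergence theorem, however, does not distinguish (1.4) from the quadratic penalty, so it leaves open what the total variation achieves.

Later work gives rates under source conditions. For Landweber iteration with a strongly convex penalty, [13] treats linear problems with constant step sizes under variational source conditions, and [14] treats nonlinear problems with variable step sizes under the benchmark source condition. These results do not say which condition a discontinuous solution satisfies, and in our setting the benchmark condition fails for every $\beta$ (Remark 3.1). For Tikhonov regularization with pure total variation, Holler and Wirth [10] obtain a Hölder rate in $L^1$ from finitely many Fourier coefficients in the anisotropic case. De Castro, Duval and Petit [6] prove stability of the shapes under a non-degenerate source condition. One might expect (1.4) to behave similarly when $\beta$ is large.

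We show that it does not. We work on the torus, with smooth interfaces and a Hilbert data space, under the nonlinearity conditions of [8] and with a smooth initial guess. Suppose that $\|F'(x^\dagger)h\|$ is equivalent to $\|h\|_{H^{-a}}$. Then the penalty (1.4) with $\beta\ge1$ gives, for small $\delta$ and every realization of the noise,
$$
\|x^\delta-x^\dagger\|_{L^2}\asymp
\begin{cases}
\delta^{\frac1{2a+1}},&1/2<a<3/2,\\
\delta^{\frac14}|\log\delta|^{-\frac18},&a=3/2,\\
\beta^{-\frac12}(\beta^2\delta)^{\frac2{2a+5}},&a>3/2
\end{cases}\tag{1.5}
$$
(Theorem 3.7). The penalty (1.3) gives exactly $\delta^{1/(2a+1)}$ (Theorem 3.5). Thus total variation improves the exponent precisely when $a>3/2$, and never doubles it. For exponentially smoothing operators the error remains logarithmic.

This limitation is not special to (1.4). Let $\Theta$ be any even, translation invariant, $p$-convex penalty with $p<4$ that is finite at $(1+\epsilon)x^\dagger$ for some $\epsilon>0$. If $a>3/2$ or the smoothing is exponential, its error is at least a multiple of the power $4/(4-p)$ of the error of the quadratic penalty (Theorem 3.4). Under exponential smoothing this bound is attained for each $p\in[2,4)$.

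The obstruction disappears at $p=4$. We measure the quadratic term in a negative Sobolev norm and impose an a priori bound on the solution. For $p>4$ the unchanged algorithm then converges at the rate $O(\delta^{1/4})$ for every $a$, and in one dimension even for exponentially smoothing operators (Theorem 3.9).

The upper bounds rest on an error estimate for the nonlinear iteration in terms of approximate subgradients (Proposition 3.2), which takes the dual point of view of [13, 14]. We construct these subgradients from calibrations concentrated near the interface. Certificates with quadratic decay are familiar from [3, 10], and frequency splitting for verifying source conditions from [9]. The lower bounds compare $x^\delta$ with its translates. Related comparisons show that denoising creates no new jumps [19, 5], a fact first proved in [4]. Here they are made quantitative by Bernstein's inequality. Total variation was combined with a negative norm for image decomposition in [16].

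Section 2 collects tools from convex analysis and two inequalities for functions of bounded variation. Section 3 recalls the method and proves the lower and upper bounds. Section 4 applies them to two examples.

## 2. Preliminaries

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge1$, let $\mathcal X$ be the real space $L^2(\mathbb T^d)$, and let $\mathcal Y$ be a real Hilbert space. Both norms are written $\|\cdot\|$. The letters $c,C$ denote positive constants that do not depend on $\delta$, on $y^\delta$ or on the frequency parameter $K$. We write $\asymp$ for two-sided estimates with such constants.

A *penalty* is a proper, lower semi-continuous function $\Theta:\mathcal X\to(-\infty,\infty]$ which is $p$-convex for some $p\ge2$. This means that, with some $c_0>0$,
$$\Theta(t\bar x+(1-t)x)+c_0t(1-t)\|\bar x-x\|^p\le t\Theta(\bar x)+(1-t)\Theta(x),\qquad 0<t<1.$$
For $\xi\in\partial\Theta(x)$ the Bregman distance then satisfies
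$$D_\xi\Theta(\bar x,x):=\Theta(\bar x)-\Theta(x)-\langle\xi,\bar x-x\rangle=\Theta(\bar x)+\Theta^*(\xi)-\langle\xi,\bar x\rangle\ge c_0\|\bar x-x\|^p.\tag{2.1}$$
The conjugate $\Theta^*$ is differentiable on $\mathcal X$, and $\xi\in\partial\Theta(x)$ if and only if $x=\nabla\Theta^*(\xi)$. With $p^*=p/(p-1)$,
$$\Theta^*(\xi+\zeta)-\Theta^*(\xi)-\langle\zeta,\nabla\Theta^*(\xi)\rangle\le\frac{\|\zeta\|^{p^*}}{p^*(2c_0)^{p^*-1}};\tag{2.2}$$
see [20, Corollary 3.5.11]. For (1.3) and (1.4) we have $p=2$ and $c_0=1/(2\beta)$.

Let $\hat x(j)$, $j\in\mathbb Z^d$, be the coefficients of $x$ in the orthonormal Fourier basis. Let $P_K$ be the projection onto the frequencies $|j|\le K$. Fix an even smooth function $\phi:\mathbb R^d\to[0,1]$ which equals $1$ for $|j|\le1$ and $0$ for $|j|\ge2$, and let $S_K$ be the multiplier $\phi(j/K)$. It is the convolution over $\mathbb R^d$ with $K^d\Phi(K\cdot)$, where $\Phi$ is a Schwartz function of integral one.

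Integrating $\|x(\cdot+z)-x\|^2\le2\|x\|_{L^\infty}|x|_{TV}|z|$ against the modulus of the kernel of $S_{K/2}$ gives
$$\|(I-P_K)x\|^2\le C\|x\|_{L^\infty}|x|_{TV}K^{-1},\qquad K\ge1.\tag{2.3}$$
For fixed $x\in BV\cap L^\infty$ and $a>1/2$, summation over dyadic shells yields
$$\|P_Kx\|_{H^a}+\|S_Kx\|_{H^a}\le CK^{a-1/2}.\tag{2.4}$$
We call a family $\{g_K\}$ *essentially band-limited* if
$$\|g_K\|\le CK^{1/2}\quad\text{and}\quad\|(I-P_{4K})g_K\|_{H^N}\le C_NK^{-N}\ \text{ for every }N.$$
This implies $\|g_K\|_{H^a}\le CK^{a+1/2}$ for each $a\ge0$. A family that is bounded in every $H^N$ is essentially band-limited.

Throughout the paper $x^\dagger$ is *piecewise constant with smooth interfaces*, in the following sense. There is a nonempty compact $C^\infty$ hypersurface $\Gamma\subset\mathbb T^d$ without boundary, not necessarily connected (a finite set if $d=1$). The function $x^\dagger$ is constant on each component $\Omega_i$ of $\mathbb T^d\setminus\Gamma$ and has a nonzero jump across each component of $\Gamma$.

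Let $r=\operatorname{dist}(\cdot,\Gamma)$ and choose $t_0>0$ so that $\{r<3t_0\}$ is a tubular neighborhood of $\Gamma$. On it the signed distance $\tilde r$, taken positive on the side where $x^\dagger$ is larger, is smooth. After relabeling the coordinates, $e_1$ is transversal to $\Gamma$ at some point. Hence the translations $T_tx=x(\cdot+te_1)$ satisfy
$$\|T_tx^\dagger-x^\dagger\|^2\ge c_\dagger t,\qquad0<t\le t_1,\tag{2.5}$$
for some $c_\dagger,t_1>0$.

The sets $\Omega_i'=\Omega_i\cap\{r>t_0\}$ are connected smooth domains. Choose $\psi_i\in C_c^\infty(\Omega_i')$ with integral one, and put
$$\Pi x=\sum_i\langle\psi_i,x\rangle\mathbf 1_{\Omega_i},\qquad\Pi^*u=\sum_i\Big(\int_{\Omega_i}u\Big)\psi_i.$$
Since $\Pi x^\dagger=x^\dagger$, for $h=x-x^\dagger$ we have
$$h-\Pi h=x-\Pi x,\qquad\langle u,h\rangle=\langle\Pi^*u,h\rangle+\langle u,x-\Pi x\rangle.\tag{2.6}$$

**Lemma 2.1.** *For $x\in BV(\mathbb T^d)$ and every bounded measurable $W\ge0$ on $[0,\max r]$,*
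$$\int W(r)|x-\Pi x|\le C\int\Big(\int_0^rW(t)\,dt+r^2\sup_{t\ge t_0}W(t)\Big)\,d|Dx|,$$
*where $C$ does not depend on $x$ or $W$.*

*Proof.* The Poincaré and trace inequalities in $BV(\Omega_i')$ (see [1, Chapter 3]) bound the $L^1$ norms of $x-\Pi x$ on $\Omega_i'$ and on $\partial\Omega_i'$ by $C|Dx|(\Omega_i')$. The first bound accounts for the region $\{r>t_0\}$ and gives the second term. Starting from the trace and integrating $Dx$ along the normals of $\Gamma$, we get
$$\int_{\{r=t\}}|x-\Pi x|\,d\mathcal H^{d-1}\le C|Dx|(\{r>t\})\quad\text{for a.e. }t\in(0,t_0).$$
Multiply by $W(t)$, integrate in $t$, and use the coarea formula and Fubini's theorem. $\Box$

The variation of $x$ away from the interface will be measured by
$$\mathcal E_K(x)=\int\min\{1,K^2r^2\}\,d|Dx|,\qquad K\ge1.$$

**Lemma 2.2.** *There is an essentially band-limited family $\{\varphi_K\}_{K\ge1}$ such that*
$$|x|_{TV}\ge|x^\dagger|_{TV}+\langle\varphi_K,x-x^\dagger\rangle+c\,\mathcal E_K(x)\qquad\text{for all }x\in BV\cap\mathcal X.$$

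*Proof.* Let $\vartheta$ be a smooth even probability density supported in $[-1,1]$, and let $\chi(t)=\int e^{it\zeta}\vartheta(\zeta)\,d\zeta$. Then $\chi$ is a real even Schwartz function with $\chi(0)=1$, $\chi''(0)<0$ and $|\chi(t)|<1$ for $t\ne0$. Hence $1-|\chi(t)|\ge c\min\{1,t^2\}$.

Take a smooth $\psi$ with $0\le\psi\le1$, supported in $\{r<2t_0\}$ and equal to $1$ on $\{r\le t_0\}$. Define
$$\chi_K=\psi\,\chi(K\tilde r),\qquad z_K=\chi_K\nabla\tilde r,\qquad\varphi_K=-\operatorname{div}z_K.$$
On $\Gamma$ the field $z_K$ is the unit normal in the direction of the jump, so $\langle\varphi_K,x^\dagger\rangle=|x^\dagger|_{TV}$. Therefore
$$|x|_{TV}-|x^\dagger|_{TV}-\langle\varphi_K,x-x^\dagger\rangle=|x|_{TV}-\int z_K\cdot dDx\ge\int(1-|z_K|)\,d|Dx|\ge c\,\mathcal E_K(x).$$

From $|\varphi_K|\le CK(1+Kr)^{-1}$ we get $\|\varphi_K\|\le CK^{1/2}$. The Fourier coefficients of $\chi_K$ and $z_K$ are averages over $|\zeta|\le1$ of oscillatory integrals with fixed smooth amplitudes and phase $K\zeta\tilde r(\omega)-j\cdot\omega$. For $|j|\ge2K$ the gradient of this phase has modulus at least $|j|/2$, and all derivatives of the phase are $O(|j|)$. Repeated integration by parts gives
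$$|\hat\chi_K(j)|+|\hat z_K(j)|\le C_N|j|^{-N},\qquad|j|\ge2K,\tag{2.7}$$
for every $N$. Thus $\{\varphi_K\}$ is essentially band-limited. $\Box$

## 3. Convergence rates for piecewise constant solutions

We describe the degree of ill-posedness by a weight $\sigma$ of polynomial or exponential type, and associate with it a frequency $K_\delta$:
$$
\begin{aligned}
&\text{(P)}\quad\sigma(t)=(1+t)^{-a},\quad a>1/2, &&K_\delta=\delta^{-2/(2a+1)};\\
&\text{(E)}\quad\sigma(t)=\exp(-bt^q),\quad b,q>0, &&K_\delta=|\log\delta|^{1/q}.
\end{aligned}
$$
The weight defines the mutually dual norms
$$\|h\|_\sigma^2=\sum_j\sigma(|j|)^2|\hat h(j)|^2,\qquad\|\xi\|_*^2=\sum_j\sigma(|j|)^{-2}|\hat\xi(j)|^2.$$
In case (P) they are equivalent to the norms of $H^{-a}$ and $H^a$.

**Assumption 3.1.** Let $F(x^\dagger)=y$ and $B_\rho=\{x:\|x-x^\dagger\|\le\rho\}$.

(a) $F:B_\rho\to\mathcal Y$ has a bounded continuous Fréchet derivative, and for some $0\le\eta<1$,
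$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le\eta\|F(\bar x)-F(x)\|,\qquad\bar x,x\in B_\rho.$$

(b) With $A=F'(x^\dagger)$, there are operators $G(x)$ on $\mathcal Y$ such that $F'(x)=G(x)A$ and $\|G(x)-I\|\le\kappa\|x-x^\dagger\|$ on $B_\rho$.

(c) $C_A^{-1}\|h\|_\sigma\le\|Ah\|\le C_A\|h\|_\sigma$ for all $h\in\mathcal X$.

Conditions (a) and (b) are those of [8]. For a bounded linear $F$ they hold with $\eta=\kappa=0$ and any $\rho$.

### 3.1. The method and an error estimate

We recall the method of [12] for a Hilbert data space.

**Algorithm 3.1.** Choose $\eta<\gamma<1$, $\tau>1$, $\bar\mu_0,\bar\mu_1>0$ and $\xi_0\in\mathcal X$, and set $x_0=\nabla\Theta^*(\xi_0)$. For $n=0,1,\dots$ proceed as follows.

(i) If $\|F(x_n)-y^\delta\|\le\tau\delta$, return $(\xi^\delta,x^\delta)=(\xi_n,x_n)$.

(ii) Otherwise run (1.2) from $(\xi_{n,0},x_{n,0})=(\xi_n,x_n)$, with
$$s_{n,k}=y^\delta-F(x_n)-F'(x_n)(x_{n,k}-x_n),\qquad
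\mu_{n,k}=\min\Big\{\frac{\bar\mu_0\|s_{n,k}\|^p}{\|F'(x_n)^*s_{n,k}\|^p},\bar\mu_1\Big\}\|s_{n,k}\|^{p-2}.$$

(iii) Set $(\xi_{n+1},x_{n+1})=(\xi_{n,k_n},x_{n,k_n})$, where $k_n\ge1$ is any integer such that $\|s_{n,k}\|\ge\gamma\|F(x_n)-y^\delta\|$ for $0\le k<k_n$.

The largest admissible $k_n$ gives the method of [12], while $k_n=1$ gives a Landweber iteration as in [2, 15]. As in [12], we always require
$$c_1:=1-\frac\eta\gamma-\frac{1+\eta}{\tau\gamma}-\frac{p-1}p\Big(\frac{\bar\mu_0}{2c_0}\Big)^{\frac1{p-1}}>0.\tag{3.1}$$
We also always require
$$D_0:=D_{\xi_0}\Theta(x^\dagger,x_0)\le c_0\rho^p,\qquad\|\xi_0\|_*<\infty.\tag{3.2}$$
If $\Theta(x^\dagger)<\infty$, then by (2.1) $D_0$ is a continuous function of $\xi_0$ with infimum zero, so some trigonometric polynomial $\xi_0$ satisfies (3.2). For linear $F$ one may take $\xi_0=0$. The penalty and the parameters do not depend on $\delta$, except in Remark 3.3.

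Number the inner steps $(n,k)$ consecutively by $m=0,1,\dots$, and write
$$s_m=s_{n,k},\quad\mu_m=\mu_{n,k},\quad h_m=x_{n,k}-x^\dagger,\quad D_m=D_{\xi_{n,k}}\Theta(x^\dagger,x_{n,k}).$$
Let $m'\le m$ be the number of the step $(n,0)$. Let $\bar m$ be the total number of steps, so that the index $\bar m$ refers to the output, and put $D^\delta=D_{\bar m}$. The first lemma is contained in the proof of [12, Lemma 3.1]. We include the short argument.

**Lemma 3.1.** *Under Assumption 3.1(a), $\bar m$ is finite, all iterates lie in $B_\rho$, and*
$$c_1\mu_m\|s_m\|^2\le D_m-D_{m+1},\qquad\|s_m\|\ge\gamma\|F(x_n)-y^\delta\|>\gamma\tau\delta\qquad(m<\bar m).\tag{3.3}$$

*Proof.* The second assertion in (3.3) holds by construction. If $x_n\in B_\rho$, then
$$\|s_m+F'(x_n)h_m\|=\|y^\delta-F(x_n)-F'(x_n)(x^\dagger-x_n)\|\le\Big(\frac\eta\gamma+\frac{1+\eta}{\tau\gamma}\Big)\|s_m\|.$$
By (2.1), (2.2) and the choice of $\mu_m$,
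$$D_{m+1}-D_m\le\mu_m\langle s_m,F'(x_n)h_m\rangle+\frac1{p^*}\Big(\frac{\bar\mu_0}{2c_0}\Big)^{p^*-1}\mu_m\|s_m\|^2\le-c_1\mu_m\|s_m\|^2.$$
By induction $D_m\le c_0\rho^p$, so the iterates stay in $B_\rho$. Finally $\mu_m\|s_m\|^2\ge c\delta^p$, whence $\bar m<\infty$. $\Box$

We call $g\in\mathcal X$ an *$\varepsilon$-subgradient* if
$$\Theta(x)\ge\Theta(x^\dagger)+\langle g,x-x^\dagger\rangle-\varepsilon\qquad\text{for all }x\in B_\rho.$$
The next estimate controls both the error and the smoothness of $\xi^\delta$. The latter will be needed for the sharp lower bounds.

**Proposition 3.2.** *Let Assumption 3.1 hold and put $R_0=\|\xi_0\|_*+(\bar\mu_1D_0)^{1/p}$. Then $\|x^\delta-x^\dagger\|_\sigma\le C\delta$, and for every $\varepsilon$-subgradient $g$,*
$$D^\delta+\delta\|\xi^\delta\|_*\le C\big(\varepsilon+\delta\|g\|_*+\delta R_0\big).\tag{3.4}$$
*Here $C$ depends only on $p,\eta,\gamma,\tau,c_1,\kappa\rho$ and $C_A$.*

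*Proof.* By (a), $\|A(x-x^\dagger)\|\le2\|F(x)-y\|$ on $B_\rho$. Thus $\|Ah_{\bar m}\|\le2(1+\tau)\delta$, and the first assertion follows from (c).

We may assume $\|g\|_*<\infty$. By (c) we can write $g=A^*\lambda^\sharp$ and $\xi_0=A^*\lambda_0$ with $\|\lambda^\sharp\|\le C_A\|g\|_*$ and $\|\lambda_0\|\le C_A\|\xi_0\|_*$. Put
$$G_m=G(x_n),\qquad\lambda_{m+1}=\lambda_m+\mu_mG_m^*s_m,\qquad u_m=\|\lambda_m-\lambda^\sharp\|.$$
Then $\xi_{n,k}=A^*\lambda_m$, and the definitions of $D_m$ and of an $\varepsilon$-subgradient give
$$\langle\lambda_m-\lambda^\sharp,Ah_m\rangle\ge D_m-\varepsilon,\qquad0\le m\le\bar m.\tag{3.5}$$

We first compare the update with $-Ah_m$. For $m<\bar m$, (3.3) and (a) yield $\|F(x_n)-y\|\le2\|s_m\|/\gamma$ and
$$(1-\eta)\|F(x_{n,k})-F(x_n)\|\le\|F'(x_n)(x_{n,k}-x_n)\|\le(1+1/\gamma)\|s_m\|.$$
Consequently
$$\|Ah_m\|+\|Ah_{m'}\|\le C\|s_m\|.\tag{3.6}$$
By (b),
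$$s_m+Ah_m=y^\delta-y+\int_0^1\big(G_m-G(x^\dagger+th_{m'})\big)Ah_{m'}\,dt+(I-G_m)Ah_m,$$
and therefore
$$\|G_m^*s_m+Ah_m\|\le\delta+C\kappa\|h_{m'}\|\|s_m\|.\tag{3.7}$$

Next define
$$U_m^2=u_m^2+\sum_{i=m}^{\bar m-1}\mu_i^2\|G_i^*s_i\|^2.$$
The bounds $\mu_i\le\bar\mu_1\|s_i\|^{p-2}$ and $\mu_i\|s_i\|^2\le D_0/c_1$ imply $\mu_i\le\bar\mu_1^{2/p}(D_0/c_1)^{1-2/p}$. Hence $\sum_i\mu_i^2\|s_i\|^2\le(\bar\mu_1D_0/c_1)^{2/p}$, and so $U_0\le C(\|g\|_*+R_0)$. Expanding $u_{m+1}^2$ and using (3.5) and (3.7), we obtain
$$U_{m+1}^2\le U_m^2-2\mu_m(D_m-\varepsilon-\delta u_m)+2C\kappa\|h_{m'}\|\mu_m\|s_m\|u_m.\tag{3.8}$$

Let $m_*$ be the first $m<\bar m$ with $D_m\le2\varepsilon+2\delta u_m$, and let $m_*=\bar m$ if there is none. For $m<m_*$, (3.8) gives
$$U_{m+1}\le U_m+C\kappa\|h_{m'}\|\mu_m\|s_m\|.$$
Since $m'<m_*$ as well, (3.5) and (3.6) give $D_{m'}/2\le D_{m'}-\varepsilon\le Cu_{m'}\|s_m\|$. Using (2.1), (3.3) and $D_{m'}\ge D_m$, we find
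$$\|h_{m'}\|\mu_m\|s_m\|\le Cu_{m'}c_0^{-1/p}D_{m'}^{1/p-1}(D_m-D_{m+1})\le Cp\,U_{m'}c_0^{-1/p}\big(D_m^{1/p}-D_{m+1}^{1/p}\big).$$
Thus in step $m$ the running maximum $\max_{i\le m}U_i$ grows at most by the factor
$$\exp\big(C\kappa c_0^{-1/p}(D_m^{1/p}-D_{m+1}^{1/p})\big).$$
The exponents telescope, and (3.2) yields $u_{m_*}\le e^{C\kappa\rho}U_0$.

If $m_*<\bar m$, the remaining steps satisfy
$$\sum_{m\ge m_*}\mu_m\|s_m\|\le\frac{D_{m_*}}{c_1\gamma\tau\delta}\le C\Big(\frac\varepsilon\delta+u_{m_*}\Big).$$
In either case $u_{\bar m}\le C(\varepsilon/\delta+\|g\|_*+R_0)$. Now (3.4) follows, because $\|\xi^\delta\|_*\le C_A\|\lambda_{\bar m}\|$ and, by (3.5), $D^\delta\le\varepsilon+C\delta u_{\bar m}$. $\Box$

In case (E) we use the two frequencies
$$K_-=\tfrac14(2b)^{-1/q}K_\delta,\qquad K_+=(2/b)^{1/q}K_\delta,$$
for which $\sigma(4K_-)=\delta^{1/2}$ and $\sigma(K_+)=\delta^2$. Suppose that $\{g_K\}$ is essentially band-limited and that $g_K$ is an $\varepsilon_K$-subgradient. For $K=K_-$, the function $P_{4K}g_K$ is an $(\varepsilon_K+C_N\rho K^{-N})$-subgradient, and $\|P_{4K}g_K\|_*\le CK^{1/2}\delta^{-1/2}$. Hence, in case (E),
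$$D^\delta+\delta\|\xi^\delta\|_*\le C\varepsilon_{K_-}+O(K_\delta^{-N})\qquad\text{for every }N.\tag{3.9}$$

### 3.2. A lower bound for $p$-convex penalties

The following lemma says that a function with a smooth subgradient cannot be very close to a function with a jump. For $1\le K\le1/t$ put
$$\Sigma(K,t)^2=\sum_NN^3\sigma(N)^2,$$
where $N$ runs through those of the numbers $K,2K,4K,\dots$ that do not exceed $1/t$. Then
$$\Sigma(K,t)\le CK^{3/2-a}\ \text{ in case (P) with }a>3/2,\qquad\Sigma(K_+,t)\le C\delta\ \text{ in case (E)}.\tag{3.10}$$

**Lemma 3.3.** *Let $\Theta$ be a translation invariant penalty, and let $\xi\in\partial\Theta(x)$. Suppose that $0<t\le t_1$ and $\|x-x^\dagger\|^2\le c_\dagger t/16$. Then, for $1\le K\le1/t$,*
$$c_0t^{\frac p2-2}\le C\big(Q_K+\|\xi\|_*\Sigma(K,t)\big),\qquad Q_K:=\sup_{t'\in\mathbb R}|\langle\xi,T_{t'}\partial_1^2S_Kx\rangle|.\tag{3.11}$$
*If $\Theta$ is also even, then $Q_K\le CK^2\langle\xi,x\rangle$. The constants depend only on $x^\dagger$ and $p$.*

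*Proof.* By (2.5), $\|T_{\pm t}x-x\|\ge\frac12(c_\dagger t)^{1/2}$. Since $\Theta(T_{\pm t}x)=\Theta(x)$, (2.1) gives
$$c\,c_0t^{p/2}\le D_\xi\Theta(T_tx,x)+D_\xi\Theta(T_{-t}x,x)=\langle\xi,(2I-T_t-T_{-t})x\rangle.$$
Split $x=S_Kx+(I-S_K)x$ on the right. By Taylor's formula the first part contributes at most $t^2Q_K$.

The second part has frequencies $|j|>K$. Divide these into the shells $N<|j|\le2N$, with $N$ as in the definition of $\Sigma$, and extend the last shell to infinity. The last $N$ exceeds $1/(2t)$, so on every shell
$$0\le2-2\cos(tj_1)\le16t^2N^2,\qquad\sigma(|j|)\le\sigma(N).$$
Moreover $\|(I-P_N)x\|^2\le C(N^{-1}+t)\le CN^{-1}$ by (2.3). By the Cauchy-Schwarz inequality the second part contributes at most $Ct^2\|\xi\|_*\Sigma(K,t)$. This proves (3.11).

If $\Theta$ is even, then $\Theta(\pm x(\cdot+z))=\Theta(x)$, and the subgradient inequality gives $|\langle\xi,x(\cdot+z)\rangle|\le\langle\xi,x\rangle$ for every $z$. The kernel of $\partial_1^2S_K$ has $L^1$ norm $CK^2$, which proves the last assertion. $\Box$

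We will use the lemma by exhibiting a $t$ for which (3.11) fails. It then follows that $\|x-x^\dagger\|^2>c_\dagger t/16$. Below, $c_*>0$ denotes a sufficiently small constant.

**Theorem 3.4.** *Let Assumption 3.1(a), (3.1) and (3.2) hold. Suppose that $\|F'(x)h\|\le C\|h\|_\sigma$ for $x\in B_\rho$, where $\sigma$ is of type (E), or of type (P) with $a>3/2$. Let $\Theta$ be an even, translation invariant, $p$-convex penalty with $2\le p<4$, and let $\Theta((1+\epsilon)x^\dagger)<\infty$ for some $\epsilon>0$. Then*
$$\|x^\delta-x^\dagger\|\ge cK_\delta^{-\frac2{4-p}}$$
*for all small $\delta$ and all data with $\|y^\delta-y\|\le\delta$.*

*Proof.* By (3.3),
$$\|\xi^\delta\|_*\le\|\xi_0\|_*+C\sum_m\mu_m\|s_m\|\le C/\delta.$$
We next bound $\langle\xi^\delta,x^\delta\rangle$. For each step $m$, (a) and the stopping rule give
$$\|F'(x_n)(x^\delta-x^\dagger)\|\le2\|F(x^\delta)-F(x_n)\|+2\|F(x_n)-y\|\le8\|s_m\|/\gamma.$$
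Summing the updates, we get $\langle\xi^\delta,x^\delta-x^\dagger\rangle\le\rho\|\xi_0\|+8D_0/(\gamma c_1)$. The subgradient inequality at the point $(1+\epsilon)x^\dagger$ reads
$$\epsilon\langle\xi^\delta,x^\dagger\rangle\le\Theta((1+\epsilon)x^\dagger)-\Theta(x^\dagger)+D^\delta.$$
Hence $\langle\xi^\delta,x^\delta\rangle\le C$, and $Q_K\le CK^2$.

Take $K=K_\delta$ in case (P) and $K=K_+$ in case (E). By (3.10) the right-hand side of (3.11) is at most $CK^2$. Since $p<4$, (3.11) fails for $t=c_*K^{-4/(4-p)}$. $\Box$

**Remark 3.1.** Take $p=2$, $x=x^\dagger$ and $K=1$ in Lemma 3.3, and let $t\to0$. Since $\Sigma(1,t)=o(1/t)$, no $\xi\in\partial\Theta(x^\dagger)$ has $\|\xi\|_*<\infty$. Thus under Assumption 3.1(c) and (3.2), the benchmark source condition $\xi_0+A^*\lambda\in\partial\Theta(x^\dagger)$ fails for every translation invariant $2$-convex penalty.

**Remark 3.2.** The proof of Theorem 3.4 uses the algorithm only through the facts $\xi^\delta\in\partial\Theta(x^\delta)$, $\|\xi^\delta\|_*\le C/\delta$ and $\langle\xi^\delta,x^\delta\rangle\le C$. The lower bound holds for every method with these three properties.

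### 3.3. The $L^1$ and total variation penalties

We begin with (1.3). The case $\nu=0$ is the classical Hilbert space method and serves as the reference.

**Theorem 3.5.** *Let Assumption 3.1, (3.1) and (3.2) hold, and let $\Theta$ be given by (1.3). Then $\|x^\delta-x^\dagger\|\asymp K_\delta^{-1/2}$ for all small $\delta$ and all data with $\|y^\delta-y\|\le\delta$.*

*Proof.* The function $\xi^\dagger=x^\dagger/\beta+\nu\operatorname{sign}x^\dagger$ belongs to $\partial\Theta(x^\dagger)$ and to $BV\cap L^\infty$. By (2.1) and (2.3), $P_K\xi^\dagger$ is an $\varepsilon$-subgradient with
$$\varepsilon=\tfrac\beta2\|(I-P_K)\xi^\dagger\|^2\le C/K.$$
In case (P) we use (2.4) and (3.4) with $K=K_\delta$, and in case (E) we use (3.9). Both give
$$D^\delta+\delta\|\xi^\delta\|_*\le C/K_\delta,$$
which contains the upper bound.

For the lower bound let $h=x^\delta-x^\dagger$, and take $K=K_\delta$ in case (P) and $K=K_+$ in case (E). The function $\xi^\delta-h/\beta$ is bounded uniformly in $\delta$. The norms of $\partial_1^2S_Kx^\dagger$ in $L^1$ and $L^\infty$ are $O(K)$ and $O(K^2)$, so its $L^2$ norm is $O(K^{3/2})$. Writing $x^\delta=x^\dagger+h$, we obtain
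$$Q_K\le CK+CK^{3/2}\|h\|+4K^2\|\xi^\delta\|_*\|h\|_\sigma\le CK.$$
In case (E), $\|\xi^\delta\|_*\Sigma(K,t)\le C$. In case (P), $\|\xi^\delta\|_*\le CK^{a-1/2}$, and therefore
$$\|\xi^\delta\|_*\Sigma(K,t)\le CK(Kt)^{-\theta},\qquad\theta=\max\{3/2-a,\,1/2\}<1.$$
In both cases (3.11) fails for $t=c_*/K$. $\Box$

For total variation there are two length scales. The next lemma shows that a subgradient of bandwidth $K$ can resolve the jump to a width $w$ as small as $(\beta K^2)^{-1}$.

**Lemma 3.6.** *Let $\Theta$ be given by (1.4), and put $v_K=S_Kx^\dagger+\Pi^*(x^\dagger-S_Kx^\dagger)$. There are constants $C_2,C$, depending only on $x^\dagger$, with the following property. If*
$$K\ge1,\qquad0<w\le1/K,\qquad\theta:=\frac{C_2}{\beta wK^2}\le1,$$
*then*
$$g_{K,w}=\theta\varphi_K+(1-\theta)\varphi_1+\beta^{-1}v_K$$
*is a $(Cw/\beta)$-subgradient.*

*Proof.* Let $x\in BV\cap\mathcal X$, $h=x-x^\dagger$ and $u=x^\dagger-S_Kx^\dagger$. Apply Lemma 2.2 with $K$ and with $1$, using the weights $\theta$ and $1-\theta$. Together with (2.6) this gives
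$$\Theta(x)-\Theta(x^\dagger)-\langle g_{K,w},h\rangle\ge\frac1{2\beta}\|h\|^2+c\theta\mathcal E_K(x)+\frac1\beta\langle u,x-\Pi x\rangle.\tag{3.12}$$
Since $x^\dagger$ is constant on the ball of radius $r(\omega)$ about $\omega$, the decay of $\Phi$ gives $|u|\le C(1+Kr)^{-2}$.

The set $\{r\le w\}$ has measure at most $Cw$, and $\|x-\Pi x\|=\|h-\Pi h\|\le C\|h\|$. This set therefore contributes at most $C\sqrt w\,\|h\|$ to $|\langle u,x-\Pi x\rangle|$.

On the complement we apply Lemma 2.1 with $W(t)=\mathbf 1_{\{t>w\}}(1+Kt)^{-2}$. Because $w\le1/K$,
$$\int_0^rW\le\mathbf 1_{\{r>w\}}\min\{r,1/K\}\le\frac{\min\{1,K^2r^2\}}{wK^2}.$$
The term $r^2\sup_{t\ge t_0}W\le Cr^2K^{-2}$ obeys the same bound up to a constant. Hence
$$|\langle u,x-\Pi x\rangle|\le C\sqrt w\,\|h\|+\frac C{wK^2}\mathcal E_K(x).$$
If $C_2$ is large enough, the terms containing $\mathcal E_K$ in (3.12) have a nonnegative sum. What remains is at least
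$$\beta^{-1}\big(\tfrac12\|h\|^2-C\sqrt w\,\|h\|\big)\ge-Cw/\beta.\qquad\Box$$

We can now determine the rate of the total variation method.

**Theorem 3.7.** *Let Assumption 3.1, (3.1) and (3.2) hold, and let $\Theta$ be given by (1.4) with $\beta\ge1$. Then, for all sufficiently small $\delta$ and all data with $\|y^\delta-y\|\le\delta$, the two-sided estimate (1.5) holds in case (P), and*
$$\|x^\delta-x^\dagger\|\asymp\beta^{-1/2}|\log\delta|^{-1/q}$$
*holds in case (E). The constants in these estimates depend only on $x^\dagger$, $\sigma$ and the quantities listed in Proposition 3.2. How small $\delta$ must be may also depend on $\beta$, $\rho$ and $R_0$.*

*In case (P) with $a>3/2$ it suffices that $\beta^2\delta\le\delta_1$, where $\delta_1>0$ depends only on the same quantities as the constants and on an upper bound for $R_0$.*

*Proof.* Let $w_\delta$ be the square of the asserted rate. In each case we show that
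$$D^\delta+\delta\|\xi^\delta\|_*\le Cw_\delta/\beta.\tag{3.13}$$
This gives the upper bound, since $\|x^\delta-x^\dagger\|^2\le2\beta D^\delta$.

Estimate (3.13) also prepares the lower bound. Differentiating $t\mapsto\Theta(tx^\delta)$ at $t=1$ shows that $\langle\xi^\delta,x^\delta\rangle=\|x^\delta\|^2/\beta+|x^\delta|_{TV}$. Therefore
$$\langle\xi^\delta,x^\delta\rangle\le2\Theta(x^\delta)\le2\Theta(x^\dagger)+2\|\xi^\delta\|_*\|x^\delta-x^\dagger\|_\sigma\le C.$$
Consequently (3.11) would imply
$$t^{-1}\le C\big(\beta K^2+\delta^{-1}w_\delta\,\Sigma(K,t)\big).\tag{3.14}$$
It remains to prove (3.13) and to find a $K$ for which (3.14) fails at $t=c_*w_\delta$.

**Case 1: (P) with $a>3/2$.** Let $K=(\beta^2\delta)^{-2/(2a+5)}$, so that
$$w_\delta=(\beta K^2)^{-1},\qquad\delta K^{a+1/2}=w_\delta/\beta.$$
If $\beta^2\delta$ is small, then $K\ge\max\{1,C_2,R_0\}$. Lemma 3.6 applies with $w=C_2w_\delta$ and $\theta=1$, and $\|g_{K,w}\|_*\le CK^{a+1/2}$. Thus (3.4) gives (3.13). By (3.10), the right-hand side of (3.14) for this $K$ is at most $C\beta K^2=C/w_\delta$. Hence (3.14) fails.

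**Case 2: (P) with $a<3/2$.** Here $w_\delta=1/K_\delta$. Apply Lemma 3.6 with $K=K_\delta$ and $w=w_\delta$, so that $\theta=C_2/(\beta K)$. By (2.4),
$$\|g_{K,w}\|_*\le C(1+K^{a-1/2}/\beta).$$
Since $\delta=w_\delta^{a+1/2}=o(w_\delta)$, (3.4) gives (3.13) for small $\delta$. Now take $K=1$ in (3.14). As $\Sigma(1,t)\le Ct^{a-3/2}$, it implies
$$1\le C\beta t+C(t/w_\delta)^{a-1/2}.$$
This fails for $t=c_*w_\delta$ and small $\delta$.

**Case 3: (P) with $a=3/2$.** Let $w=w_\delta=\delta^{1/2}|\log\delta|^{-1/4}$. There are $J\asymp|\log\delta|$ powers of two in $[w^{-2/3},w^{-5/6}]$, and for small $\delta$ Lemma 3.6 applies to each such $K$. The average $g$ of the corresponding $g_{K,w}$ is again a $(Cw/\beta)$-subgradient. For $K\le K'$,
$$K^{-2}K'^{-2}|\langle\varphi_K,\varphi_{K'}\rangle_{H^{3/2}}|\le K^{-2}K'^{-2}\|\varphi_K\|_{H^2}\|\varphi_{K'}\|_{H^1}\le C(K/K')^{1/2}.$$
Hence $\|\sum_KK^{-2}\varphi_K\|_{H^{3/2}}\le C\sqrt J$. With (2.4) we obtain
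$$\|g\|_*\le\frac C{\beta w\sqrt J}+Cw^{-5/6}.$$
Since $\delta=w^2|\log\delta|^{1/2}$, (3.4) gives (3.13) for small $\delta$. Take $K=1$ and $t=c_*w$ in (3.14). For small $\delta$ we have $\Sigma(1,t)\le C|\log\delta|^{1/2}$, so the right-hand side is at most $C/w$, with $C$ independent of $c_*$. Again (3.14) fails.

**Case 4: (E).** Here $w_\delta=(\beta K_\delta^2)^{-1}$. Lemma 3.6 with $\theta=1$ provides, for large $K$, an essentially band-limited family of $C(\beta K)^{-2}$-subgradients. Thus (3.9) gives (3.13). For $K=K_+$, (3.10) bounds the right-hand side of (3.14) by $C/w_\delta$, so (3.14) fails. $\Box$

**Remark 3.3.** Theorem 3.7 quantifies the influence of $\beta$. Let $F$ be linear, $a>3/2$ and $\xi_0=0$, and keep $\gamma$, $\tau$, $\bar\mu_1$ and $\beta\bar\mu_0$ fixed. Then $c_1$ is fixed and $R_0$ is bounded, so (1.5) is uniform for $1\le\beta\le(\delta_1/\delta)^{1/2}$. The choice $\beta=(\delta_1/\delta)^{1/2}$ gives the rate $\delta^{1/4}$, and every choice $1\le\beta=o(\delta^{-1/2})$ gives a strictly slower one.

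### 3.4. Sharpness of the threshold $p=4$

For $p>2$ put $\ell=(p-2)/4$. Fix $M>\|x^\dagger\|_{L^\infty}+|x^\dagger|_{TV}$ and define
$$\Theta_p(x)=\begin{cases}\frac12\langle(I-\Delta)^{-\ell}x,x\rangle+|x|_{TV},&\|x\|_{L^\infty}+|x|_{TV}\le M,\\ \infty,&\text{otherwise.}\end{cases}\tag{3.15}$$
This function is even, translation invariant and lower semi-continuous. It does not depend on $F$ or $\delta$, so the minimization in (1.2) still does not involve $F$.

If $h$ is a difference of two points in the domain of $\Theta_p$, then (2.3) gives
$$\|h\|^2\le CK^{2\ell}\|h\|_{H^{-\ell}}^2+CK^{-1},\qquad K\ge1.$$
Optimizing in $K$ yields $\|h\|^{2+4\ell}\le C\|h\|_{H^{-\ell}}^2$. Hence $\Theta_p$ is $p$-convex on $\mathcal X$.

**Lemma 3.8.** *Let $\alpha=(p-2)/2$ if $2<p<4$, let $\alpha\in(0,1)$ be arbitrary if $p=4$, and let $\alpha=1$ if $p>4$. Put*
$$\varepsilon_K=K^{-2(1+\alpha)/(1-\alpha)}\ \text{ if }\alpha<1,\qquad\varepsilon_K=0\ \text{ if }\alpha=1.$$
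*There is an essentially band-limited family $\{g_K\}_{K\ge K_0}$ such that*
$$\Theta_p(x)\ge\Theta_p(x^\dagger)+\langle g_K,x-x^\dagger\rangle+c\,\mathcal E_K(x)-C\varepsilon_K\tag{3.16}$$
*for all $x$ in the domain of $\Theta_p$.*

*Proof.* Let $B=(I-\Delta)^{-\ell}$ and $f=Bx^\dagger$. A pseudodifferential operator of order $-2\ell$ and type $(1,0)$ maps $L^\infty$ into the Zygmund space $C_*^{2\ell}$; see [18, Chapter 13, §8]. By the choice of $\alpha$, this space is contained in $C^{0,\alpha}$. Thus $f\in C^{0,\alpha}$.

We claim that $f|_\Gamma$ is smooth. If $V_1,\dots,V_N$ are smooth vector fields tangent to $\Gamma$, then $V_ix^\dagger=0$ as a distribution. Therefore
$$V_1\cdots V_Nf=[V_1,[\cdots[V_N,B]\cdots]]\,x^\dagger.$$
The commutator again has order $-2\ell$, so this function is continuous. In coordinates that flatten $\Gamma$, all tangential derivatives of $f$ are thus continuous, and the claim follows.

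Choose $f_0\in C^\infty(\mathbb T^d)$ equal to $f$ on $\Gamma$, and put $u=f-f_0$. Then
$$|u|\le Cr^\alpha,\qquad|u-S_Ku|\le CK^{-\alpha}.$$
With $\chi_K$ from the proof of Lemma 2.2, define
$$f_K=f_0+(1-\chi_K)S_Ku.$$
The function $S_Ku$ has frequencies $|j|\le2K$, and its derivatives of order $N$ are $O(K^N)$. By (2.7), $\{f_K\}$ is therefore essentially band-limited. Use $|1-\chi_K|\le CKr$ where $r\le1/K$, and $|\chi_K|\le C/(Kr)$ where $r>1/K$. This gives
$$|f-f_K|\le C\min\{r,1/K\}^\alpha.$$

Set $g_K=\varphi_K+f_K+\Pi^*(f-f_K)$. By Lemma 2.2, the convexity of the quadratic term and (2.6),
$$\Theta_p(x)-\Theta_p(x^\dagger)-\langle g_K,x-x^\dagger\rangle\ge c\,\mathcal E_K(x)+\langle f-f_K,x-\Pi x\rangle.$$
Lemma 2.1 with $W(t)=\min\{t,1/K\}^\alpha$ gives
$$|\langle f-f_K,x-\Pi x\rangle|\le CK^{-\alpha}\mathcal E_K(x)+C\int_{\{r\le1/K\}}r^{1+\alpha}\,d|Dx|.$$
For any $\epsilon>0$ and all large $K$ we have $r^{1+\alpha}\le\epsilon K^2r^2+C_\epsilon\varepsilon_K$. When $\alpha=1$ this is immediate. When $\alpha<1$ it follows by distinguishing whether $r$ exceeds $(\epsilon K^2)^{-1/(1-\alpha)}$. Since $|x|_{TV}\le M$, we obtain (3.16) by taking $\epsilon$ small and then $K_0$ large. $\Box$

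**Theorem 3.9.** *Let Assumption 3.1, (3.1) and (3.2) hold with $\Theta=\Theta_p$. For all small $\delta$ and all data with $\|y^\delta-y\|\le\delta$, the following statements hold.*

(i) *If $2<p<4$, then $\|x^\delta-x^\dagger\|\asymp K_\delta^{-2/(4-p)}$ in case (E).*

(ii) *If $p\ge4$, then $\|x^\delta-x^\dagger\|=O(|\log\delta|^{-N})$ for every $N$ in case (E).*

(iii) *If $p=4$, then $\|x^\delta-x^\dagger\|=O(\delta^{1/4-\epsilon})$ for every $\epsilon>0$ in case (P).*

(iv) *If $p>4$, then $\|x^\delta-x^\dagger\|=O(\delta^{1/4})$ in case (P). For $d=1$ the same holds in case (E).*

*Proof.* In case (E), Lemma 3.8 and (3.9) give
$$c_0\|x^\delta-x^\dagger\|^p\le C\varepsilon_{K_-}+O(K_\delta^{-N})\qquad\text{for every }N.$$
For $p<4$ we have $\varepsilon_K=K^{-2p/(4-p)}$, and together with Theorem 3.4 this proves (i). For $p\ge4$ we may take $\alpha$ equal or arbitrarily close to $1$, which proves (ii).

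For (iii), let $K=\delta^{-4\epsilon/(a+1/2)}$ and choose $\alpha$ so close to $1$ that $\varepsilon_K\le\delta$. Since $\|g_K\|_*\le CK^{a+1/2}$, (3.4) gives $c_0\|x^\delta-x^\dagger\|^4\le C\delta^{1-4\epsilon}$.

For (iv), we first find $g$ with $\|g\|_*<\infty$ such that
$$\Theta_p(x)\ge\Theta_p(x^\dagger)+\langle g,x-x^\dagger\rangle+c\int r^2\,d|Dx|\tag{3.17}$$
on the domain of $\Theta_p$. The smooth function $g_{K_0}$ satisfies (3.17), which settles case (P).

Now let $d=1$. Trigonometric polynomials are dense in $C^1$, and they remain dense when finitely many continuous linear constraints are imposed. Hence for any $\epsilon>0$ there is a trigonometric polynomial $g$ such that $v=g-g_{K_0}$ satisfies
$$\|v\|_{C^1}\le\epsilon,\qquad v|_\Gamma=0,\qquad\Pi^*v=0.$$
Then $|v|\le\epsilon r$. By (2.6) and Lemma 2.1 with $W(t)=t$,
$$|\langle v,x-x^\dagger\rangle|\le C\epsilon\int r^2\,d|Dx|.$$
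For small $\epsilon$ this $g$ satisfies (3.17), and $\|g\|_*$ is finite for either type of weight.

Let $h=x^\delta-x^\dagger$. Proposition 3.2 with $\varepsilon=0$ gives $\|\xi^\delta\|_*\le C$ and $\|h\|_\sigma\le C\delta$. By (3.17) and $\xi^\delta\in\partial\Theta_p(x^\delta)$,
$$c\int r^2\,d|Dx^\delta|\le\langle\xi^\delta-g,h\rangle\le C\delta.$$
Lemma 2.1 with $W=1$, the Cauchy-Schwarz inequality and $|x^\delta|_{TV}\le M$ now yield
$$\|h-\Pi h\|_{L^1}\le C\int r\,d|Dx^\delta|\le C\delta^{1/2}.$$
For some fixed $N$ the projection $P_N$ is injective on the finite-dimensional range of $\Pi$. Therefore
$$\|\Pi h\|_{L^1}\le C\|P_N\Pi h\|\le C\big(\|h\|_\sigma+\|h-\Pi h\|_{L^1}\big)\le C\delta^{1/2}.$$
Finally $\|h\|^2\le2M\|h\|_{L^1}\le C\delta^{1/2}$. $\Box$

**Remark 3.4.** In case (P) the lower bound of Theorem 3.4 is $\delta^{4/((4-p)(2a+1))}$, and its exponent tends to zero as $a\to\infty$. So among the even, translation invariant, $p$-convex penalties that are finite at some $(1+\epsilon)x^\dagger$, one with a Hölder exponent independent of $a$ exists if and only if $p\ge4$. By Theorems 3.7 and 3.9(i), the lower bound is attained in case (E) for every $2\le p<4$. We do not claim that the exponent $1/4$ in Theorem 3.9 is optimal, and we have not treated boundaries, corners or junctions of interfaces.

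## 4. Examples

In both examples the sought solution is piecewise constant with smooth interfaces, and the parameters satisfy (3.1) and (3.2).

### 4.1. Parameter identification by interior measurements

We take the periodic version of the benchmark problem in [12, §4.1]. The coefficient $x$ in
$$-\Delta u+xu=f\quad\text{on }\mathbb T^d,\qquad d\le3,$$
is to be found from $F(x)=u(x)\in L^2(\mathbb T^d)$. Assume that $x^\dagger\ge0$ and that $f\in L^2$ is bounded below by a positive constant.

For $x$ near $x^\dagger$ in $L^2$, the operator $L(x)=-\Delta+x$ is an isomorphism $H^2\to L^2$, and by duality also $L^2\to H^{-2}$. Both $L(x)$ and its inverse depend Lipschitz continuously on $x$. By the maximum principle $u(x^\dagger)$ is bounded below by a positive constant. Since $H^2$ is an algebra for $d\le3$, its elements act as multipliers on $H^{-2}$, and $1/u(x^\dagger)\in H^2$.

We have $F'(x)h=-L(x)^{-1}(u(x)h)$, so Assumption 3.1(c) holds with $a=2$. Condition (b) holds with
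$$G(x)=L(x)^{-1}\,\frac{u(x)}{u(x^\dagger)}\,L(x^\dagger).$$
When $\kappa\rho<1/3$, integrating (b) along segments gives (a) with $\eta=2\kappa\rho/(1-\kappa\rho)$. The results of section 3 therefore give the following rates.

| Penalty | $L^2$ error |
|---|---|
| (1.3), including the quadratic penalty | $\asymp\delta^{1/5}$ |
| (1.4) | $\asymp\beta^{-1/18}\delta^{2/9}$ |
| (3.15) with $p>4$ | $O(\delta^{1/4})$ |

### 4.2. Backward heat conduction

Let $F=e^{T\Delta}$ on $L^2(\mathbb T^d)$ with $T>0$, which also describes Gaussian blurring. Assumption 3.1 holds in case (E) with $b=T$ and $q=2$, and we may start from $\xi_0=0$.

The penalty (1.3) gives an error of exact order $|\log\delta|^{-1/4}$. The penalty (1.4) gives $\beta^{-1/2}|\log\delta|^{-1/2}$, and no $2$-convex penalty covered by Theorem 3.4 has a better order in $\delta$. With the penalty (3.15) and $p>4$, the same algorithm converges faster than every power of $1/|\log\delta|$, and for $d=1$ it converges at the rate $O(\delta^{1/4})$.
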